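# Minimax and Adaptive Estimation of the Leading Eigenimage on a Lattice Graph: The Role of the Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariance operators of images are often estimated in order to compute eigenimages. We ask how accurately the leading eigenimage itself can be estimated when covariances on a $d$-dimensional lattice decay polynomially with exponent $\alpha$ and the top eigengap is at least $\delta$. No sparsity is assumed. For fixed $\delta$, the minimax rate is $n^{-(2\alpha+d)/(2\alpha+2d)}$. This is faster than the optimal rate for the operator, and faster than $n^{-1/2}$ in every dimension.

As $\delta$ shrinks, the rate passes through a sequence of phases whose number grows with $d/\alpha$. We determine these phases for every $\alpha$ when $d\le 9$, and outside one interval of $\alpha$ when $d\ge10$. The bounds match up to constants, or in certain phases up to a power of $\log(1/\delta)$. They rest on a sharp localization theorem for the eigenimage. A single polynomial-time procedure attains the upper bounds without knowing $\alpha$ or $\delta$.

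**Keywords:** Adaptive estimation, covariance operator, eigengap, eigenimage, lattice graph, localization, minimax rate.

**AMS Subject Classification:** Primary 62H25; secondary 62C20, 62H12.

## 1 Introduction

In face recognition and brain imaging, an estimated covariance operator is frequently an intermediate object, and what gets inspected is its leading eigenvectors, or eigenimages. Cai and Yuan (2016) motivate their theory of covariance estimation on lattices with this task, and find the optimal rates under the operator norm. Perturbation theory turns those rates into guarantees for eigenimages. We ask whether the resulting guarantees are the best possible.

Let $\mathcal G_d=\{1,\dots,q\}^d$, let $p=q^d$, and let $D$ be the Manhattan distance. We observe $n$ independent copies of $X=(X(t))_{t\in\mathcal G_d}$. Its covariance operator $\Sigma=(\sigma(s,t))$ lies in the polynomial decay class of Cai and Yuan:

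$$
\Sigma\succ0,\qquad \|\Sigma\|\le M_0,\qquad \sum_{s:D(s,t)\ge k}|\sigma(s,t)|\le Mk^{-\alpha}\quad\text{for all }k>0,\ t\in\mathcal G_d. \tag{1}
$$

We assume $\mathbb P\{|\langle u,X-\mathbb EX\rangle|>x\}\le2e^{-\rho x^2/2}$ for all unit vectors $u$ and all $x>0$. Let $\mathcal P(\alpha,\delta)$ be the set of such distributions with $\lambda_1(\Sigma)-\lambda_2(\Sigma)\ge\delta$, and let $v$ be the leading unit eigenvector. With $\sin^2(u,v)=1-\langle u,v\rangle^2$, the minimax risk over unit-vector estimators is

$$
\mathcal R(\delta)=\inf_{\hat v}\sup_{\mathcal P(\alpha,\delta)}\mathbb E\sin^2(\hat v,v).
$$

Put

$$
b=n^{1/(2\alpha+d)},\qquad \epsilon=b^{-\alpha},\qquad \nu=\frac{d^2}{4\alpha(\alpha+d)}.
$$

We work in the high-dimensional regime $q\ge b$. There the minimax squared operator norm error has order $\epsilon^2+n^{-1}\log p$, so the theorem of Davis and Kahan (1970) gives

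$$
\mathcal R(\delta)\le C\delta^{-2}(\epsilon^2+n^{-1}\log p). \tag{2}
$$

To state the actual rate, define the *localization length*

$$
\ell=\begin{cases}\delta^{-1/\alpha},&\alpha<2,\\ \{\delta^{-1}\log(1/\delta)\}^{1/2},&\alpha=2,\\ \delta^{-1/2},&\alpha>2.\end{cases}
$$

Let $\phi$ be the function on $[0,\infty)$ that equals $2^j$ at each integer $j$ and is linear in between. Set

$$
A(x)=\ell^{\alpha(\phi(x)-1)},\qquad \psi=\frac1\delta\min_{0\le x\le\nu}\epsilon^{1+x}A(x). \tag{3}
$$

The minimum is attained at an integer or at $\nu$. Let $\Lambda=1$ if it is attained at $x=0$, at $x=1<\nu$, or at $x=\nu\notin\mathbb Z$. Otherwise let $\Lambda=\log^C(1/\delta)$ for a large constant $C$. In particular, $\Lambda=1$ for all $n$ and $\delta$ when $\nu<2$ and $\nu\ne1$.

**Theorem 1.** *There are positive constants $c,C,\delta_0,n_0$, depending only on $d,\alpha,M_0,M,\rho$, such that the following hold for $n\ge n_0$, $q\ge b$ and $0<\delta\le\delta_0$.*

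*(a) If $n\delta^2\le c\log p$, then $\mathcal R(\delta)\ge c$.*

*(b) Suppose that $\alpha<2$ or $\nu\le1$, as is always the case when $d\le9$. If $n\delta^2\ge C\log p$, then*

$$
c\min\{1,\psi^2\}\le\mathcal R(\delta)\le C\Lambda^2\min\{1,\psi^2\}.
$$

*(c) For all $\alpha$ and $d$, if $\delta$ is fixed and $n\delta^2\ge C\log p$, then*

$$
\mathcal R(\delta)\asymp\epsilon^{2+2\nu}=n^{-\frac{2\alpha+d}{2\alpha+2d}}.
$$

The number of variables therefore enters only through a threshold. Once $n\delta^2$ exceeds a multiple of $\log p$, the rate does not involve $p$ at all.

For $\alpha<2$, formula (3) reads

$$
\psi=\min\left\{\frac\epsilon\delta,\ \frac{\epsilon^2}{\delta^2},\ \frac{\epsilon^3}{\delta^4},\ \frac{\epsilon^4}{\delta^8},\ \dots,\ \frac{\epsilon^{1+\nu}}{\delta^{\phi(\nu)}}\right\},
$$

where the term $\epsilon^{1+j}/\delta^{2^j}$ is present only if $j<\nu$. The first term is the Davis–Kahan bound, which is never sharp when $\epsilon/\delta\to0$. The range $\delta>\epsilon$ splits into $\lceil\nu\rceil$ phases, with transitions at $\delta=\epsilon^{1/2},\epsilon^{1/4},\dots$. A new phase appears each time $\alpha$ falls below one of the values

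$$
\tfrac d2\big(\sqrt{1+1/j}-1\big),\qquad j=1,2,\dots.
$$

For example, when $d=2$ and $\alpha=1$, the risk has order $\min\{1,n^{-2/3}\delta^{-8/3}\}$, while $\epsilon^2=n^{-1/2}$. When $d=3$ and $\alpha=1/2$, it has order

$$
\min\{1,\ n^{-1/2}\delta^{-4},\ n^{-4/7}\delta^{-36/7}\},
$$

while $\epsilon^2=n^{-1/4}$. Fast decay behaves differently: if $\alpha>2$ and $\nu<1$, then $\epsilon^2/\delta^2$ is the correct order throughout $\epsilon\le\delta\le\epsilon^{2/\alpha}$.

Cai and Yuan observe a curse of dimensionality, in that the exponent $2\alpha/(2\alpha+d)$ tends to zero as $d$ grows. For the eigenimage, the exponent in (c) always exceeds $1/2$. The dimension instead appears in the power $\phi(\nu)$ of the gap, which grows exponentially with $d$.

The upper bounds are attained adaptively. Our procedure repeatedly estimates $\Sigma u$ at the current iterate $u$. It uses narrow bands around the large coordinates of $u$, wider bands around the small ones, and thresholding outside the bands.

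Bickel and Levina (2008) derived eigenvector consistency from banding. Cai, Zhang and Zhou (2010) found the optimal matrix rates for $d=1$, where the rate in (c) coincides with their Frobenius rate per row. Later extensions include Al-Ghattas, Chen, Sanz-Alonso and Waniorek (2024) and Sun, Chen and Qiu (2026). Their optimality results concern the whole operator, and yield eigenvector bounds of type (2).

Sparse PCA (Vu and Lei, 2012; Cai, Ma and Wu, 2013; Ma, 2013) and localized functional PCA (Chen and Lei, 2015) impose structure on the eigenvectors. Here that structure must be derived from (1) and the gap. Sparsity alone does not explain (c), since the sparse PCA rate over an $\ell_1$ ball is $(n^{-1}\log p)^{1/2}$. To our knowledge, the minimax eigenvector rate under (1) was not previously known even for $d=1$.

Our localization theorem belongs to the theory of matrices with off-diagonal decay, where Gröchenig and Leinert (2006) showed that weighted Schur algebras are closed under inversion. We borrow the idea of moving between $\ell_r$ norms in small steps from Tessera (2010) and Shin and Sun (2019), who obtain polynomial stability bounds in this way. The statistical problem requires the exact power of the gap, and examples attaining it.

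Section 2 proves the lower and upper bounds, and Section 3 treats adaptation. Section 4 discusses plug-in estimation and the remaining cases. The localization theorem and the lemmas are proved in Section 5.

## 2 Optimal Rates of Convergence

Throughout, $n\ge n_0$, $q\ge b$ and $\delta\le1/e$. Constants $c,C$ may change between occurrences but never depend on $n,p,\delta$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_t$ for a coordinate vector, and $u_B=u1_B$. We often use Schur's test: if all absolute row and column sums are at most $K$, then the operator norm on every $\ell_r$ is at most $K$.

Since $\phi(x)\ge1+x$ and $\ell^\alpha\ge1/\delta$,

$$
\min\{1,(\epsilon/\delta)^{1+\nu}\}\le\psi\le\epsilon/\delta,\qquad \psi\ge\epsilon^{1+\nu}/\delta\ge(n\delta^2)^{-1/2}. \tag{4}
$$

Multiplying $n$ or $\delta$ by a constant changes $\psi$ by a bounded factor.

### 2.1 Minimax Lower Bounds

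**Theorem 2.** *Let $\delta\le\delta_0$. The following bounds hold even for centered Gaussian data.*

*(a) If $n\delta^2\le c\log p$, then $\mathcal R(\delta)\ge c$.*

*(b) If $\alpha<2$ or $\nu\le1$, then $\mathcal R(\delta)\ge c\min\{1,\psi^2\}$.*

*(c) In all cases, $\mathcal R(\delta)\ge c\epsilon^{2+2\nu}$.*

The hardest eigenimages are those that spread as widely as the gap permits. The next lemma supplies them.

**Lemma 1.** *Fix an integer $i\ge0$, with $i=0$ if $\alpha\ge2$. Let $1\le R\le\ell$ if $i=0$, and $\ell^{2^{i-1}}\le R\le\ell^{2^i}$ otherwise. There are sets $W\subset U\subset\mathbb Z^d\cap[1,CR]^d$ with $cR^d\le|W|\le R^d$, and an operator $H\succeq0$ on $\ell_2(U)$, such that:*

*(i) $\|H\|\le C$, and $\sum_{s:D(s,t)\ge k}|H(s,t)|\le Ck^{-\alpha}$ for all $t$ and $k>0$;*

*(ii) the kernel of $H$ is spanned by a unit vector $w$, and all other eigenvalues are at least $c\delta$;*

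*(iii) with $z=|W|^{-1/2}1_W$, we have $a:=\langle w,z\rangle\ge cR^{-i\alpha}A(i)$.*

*Proof of Theorem 2.* Put $\lambda_*=\frac12\min\{M_0,1/\rho\}$. All covariances below have spectrum in $[\lambda_*/2,2\lambda_*]$. Their Gaussian laws thus satisfy the tail assumption, and the Kullback–Leibler divergence between two $n$-samples is at most $Cn\|\Sigma-\Sigma'\|_{\mathrm F}^2$. We use the lemmas of Fano and Assouad (Tsybakov, 2009, Chapter 2).

For (a), the $p$ operators $\lambda_*I+\delta e_te_t^{\mathsf T}$ have orthogonal eigenimages and pairwise divergences at most $Cn\delta^2$. Fano's lemma gives the claim.

For (b) and (c), let $\epsilon\le\delta\le1/e$. We show that there are constants $c_1,c_2$ such that every pair $(i,R)$ in Lemma 1 with $i<\nu$ and $R\le c_2b$ satisfies

$$
\mathcal R(c_1\delta)^{1/2}\ge c\,\frac\epsilon\delta\Big(\frac Rb\Big)^{\alpha\nu}R^{-i\alpha}A(i). \tag{5}
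$$

*The hypotheses.* Multiply $H$ by a small constant, so that $\|H\|\le\lambda_*/4$ and its tail sums obey (1) with $M/2$. Choose $c_1$ so that, with $\gamma=c_1\delta$, its nonzero eigenvalues are at least $4\gamma$, and $4\gamma\le\lambda_*/4$. Let

$$
k=\big\lfloor(nR^d)^{1/(2\alpha+2d)}\big\rfloor=\big\lfloor b(R/b)^{d/(2\alpha+2d)}\big\rfloor\le q.
$$

For small $c_2$, the cube $\{1,\dots,k\}^d$ contains $U$, and $U'=\{1,\dots,k\}^d\setminus U$ has $N\ge k^d/2$ sites. Extend $H$ to $\mathcal G_d$ as $4\gamma I$ outside $U$. For $\omega\in\{-1,1\}^{U'}$, extended by zero, define

$$
\Sigma_\omega=\lambda_*I-H+h(\omega z^{\mathsf T}+z\omega^{\mathsf T}),\qquad h=c_3n^{-1/2}.
$$

The last term vanishes at distances above $dk$. Its absolute row sums are at most $hN|W|^{-1/2}\le Cc_3k^{-\alpha}$, and its norm is $h\sqrt N\le c_3\epsilon\le\gamma$ for small $c_3$. Hence, for small $c_3$, each $\Sigma_\omega$ satisfies (1) and has eigengap at least $2\gamma$.

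*Their eigenimages.* The space $\ell_2(U)\oplus\mathbb R\omega$ is invariant under $\Sigma_\omega$, and the restriction has the same matrix for every $\omega$. On its orthogonal complement, $\Sigma_\omega=(\lambda_*-4\gamma)I$. The eigenimage is therefore $v_\omega=y+\beta\omega$, where $y\in\ell_2(U)$ and $\beta\ge0$ do not depend on $\omega$.

The vector $w$ has Rayleigh quotient $\lambda_*$ and is not an eigenvector. So the top eigenvalue is $\lambda_*+\mu$ with $0<\mu\le\gamma$, and

$$
(\mu I+H)y=h\beta Nz,\qquad(\mu+4\gamma)\beta=h\langle z,y\rangle.
$$

The second equation gives $\beta\sqrt N\le1/4$. Let $y_\perp$ be the part of $y$ orthogonal to $w$. The first equation gives $\|y_\perp\|\le1/16$, $\langle z,y_\perp\rangle\ge0$ and $\langle w,y\rangle\ge0$. Since $\|v_\omega\|=1$, we obtain $\langle w,y\rangle\ge1/2$. Thus $\langle z,y\rangle\ge a/2$, and

$$
\beta\ge ha/(10\gamma).
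$$

*The risk.* For every unit vector $\hat v$,

$$
2\sin^2(\hat v,v_\omega)=\|\hat v\hat v^{\mathsf T}-v_\omega v_\omega^{\mathsf T}\|_{\mathrm F}^2\ge\sum_{s\in U'}\|\hat v(s)\hat v_U-\omega(s)\beta y\|^2.
$$

Changing one sign of $\omega$ gives divergence at most $Cnh^2\le1/2$. Assouad's lemma bounds the risk below by $cN\beta^2\ge ca^2k^d/(n\delta^2)$. As $k^d/n\asymp\epsilon^2(R/b)^{2\alpha\nu}$, this proves (5).

*Choice of $R$.* For (b), let $J=\lceil\nu\rceil-1$. If $\ell^{2^J}\le c_2b$, take $i=J$ and $R=\ell^{2^J}$. The right side of (5) is then $c\epsilon^{1+\nu}A(\nu)/\delta$. Otherwise take $R=c_2b$ and the least $i\ge0$ with $R\le\ell^{2^i}$. The right side then has order $\epsilon^{1+i}A(i)/\delta$. In both cases it is at least $c\psi$. For (c), take $i=0$ and $R=1$.

Renaming $c_1\delta$ as $\delta$ proves (b) and (c) for $c_1\epsilon\le\delta\le\delta_0:=c_1/e$. Smaller gaps follow because $\mathcal R$ is nonincreasing and $\psi=1$ at $\delta=\epsilon$. ∎

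### 2.2 Upper Bounds

Passing to the differences $(X_{2j}-X_{2j-1})/\sqrt2$ changes $n$ and $\rho$ only by constant factors, so we assume $\mathbb EX=0$. The letter $S$ denotes the average of $X_jX_j^{\mathsf T}$ over the subsample in use.

#### 2.2.1 Localization of the eigenimage

For $0\le x\le d/(2\alpha)$, write

$$
|u|_x=\|u\|_{r(x)},\qquad \frac1{r(x)}=\frac12+\frac{\alpha x}d.
$$

These norms run from $\ell_2$ to $\ell_1$.

**Theorem 3.** *Let $\Sigma$ satisfy (1) and have eigengap at least $\delta$. If $0<x\le d/(2\alpha)$ and $h=\operatorname{dist}(x,\mathbb Z)>0$, then*

$$
|v|_x\le Ch^{-C}A(x),
$$

*where $C$ does not depend on $x$. Moreover, there is a site $t_0$ such that $\|v1_{\{D(\cdot,t_0)\ge k\}}\|\le C(\ell/k)^\alpha$ for all $k\ge1$.*

The order $A(x)$ cannot be improved when $\alpha<2$ or $x<1$. Indeed, Lemma 1 with $i=\lfloor x\rfloor$ and $R=\ell^{2^i}$ gives $|w|_x\ge a|W|^{\alpha x/d}\ge cA(x)$ by Hölder's inequality.

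Rank the coordinates of $u$ by decreasing absolute value, and let $\tau_m(u)$ be the Euclidean norm of those of rank at least $m$. With $m$ running over $1,2,4,\dots$, define

$$
\Psi(u)=\epsilon\sum_{m\le b^d}(m/b^d)^{\alpha\nu/d}\,\tau_m(u).
$$

The function $\tau_m$ is the distance to the set of $(m-1)$-sparse vectors, so it is even and 1-Lipschitz. For unit vectors $u$, it follows that

$$
\epsilon^{1+\nu}\le\Psi(u)\le\Psi(v)+C\epsilon\sin(u,v). \tag{6}
$$

**Lemma 2.** *Under the assumptions of Theorem 3, $\Psi(v)\le C\Lambda\delta\psi$.*

#### 2.2.2 Rank-dependent banding

We next estimate $\Sigma u$ with error of order $\Psi(u)$. Let $S$ be based on $N$ observations, and fix a bandwidth $k\ge1$. Let $S_0$ retain the entries of $S$ with $D<k$. For $j\ge1$, let $S_j$ retain those with $2^{j-1}k\le D<2^jk$. For a vector $w$, put

$$
\varsigma_j(s)=N^{-1/2}\|w1_{\{D(s,\cdot)<2^jk\}}\|,\qquad \hat\theta_k(w)(s)=\sum_{j\ge0}\operatorname{soft}\big((S_jw)(s);\,j^2\varsigma_j(s)\big).
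$$

Here $\operatorname{soft}(y;t)=\operatorname{sign}(y)(|y|-t)_+$. Level-dependent thresholds of this kind are familiar from Donoho and Johnstone (1998).

**Lemma 3.** *If $w$ is nonrandom and has at most $m$ nonzero coordinates, then*

$$
\mathbb E\|\hat\theta_k(w)-\Sigma w\|^2\le C\|w\|^2\left(\frac{k^d}N+\min\left\{k^{-2\alpha},\ k^{-\alpha}\sqrt{\frac mN}\right\}\right).
$$

Let $m_*$ be the largest power of two not exceeding $b^d$. For dyadic $m<m_*$, let $u^{(m)}$ retain the coordinates of $u$ with ranks in $[m,2m)$. Let $u^{(m_*)}$ retain the rest. Define

$$
\hat\theta^{\alpha}(u)=\sum_{m\le m_*}\hat\theta_{k_m}(u^{(m)}),\qquad k_m=(nm)^{1/(2\alpha+2d)}. \tag{7}
$$

These bandwidths satisfy

$$
k_m^d/n=k_m^{-\alpha}\sqrt{m/n}=\epsilon^2(m/b^d)^{2\alpha\nu/d},\qquad k_{m_*}^{-2\alpha}\asymp\epsilon^2.
$$

Also $\|u^{(m)}\|\le\tau_m(u)$. By Lemma 3 and Minkowski's inequality, $\hat\theta=\hat\theta^\alpha$ satisfies

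$$
\mathbb E\|\hat\theta(u)-\Sigma u\|^2\le C\,\frac nN\,\Psi(u)^2\qquad(\|u\|=1,\ N\le n). \tag{8}
$$

#### 2.2.3 The eigenimage estimator

We start from the blockwise banding of Cai and Yuan. Partition the lattice into cubes of side $k$, truncated at the boundary. Let $\mathcal B_k(T)$ retain the blocks of $T$ whose cube indices differ by at most one in every coordinate. Schur's test gives $\|\mathcal B_k(\Sigma)-\Sigma\|\le Mk^{-\alpha}$.

**Lemma 4.** *Let $S$ use at least $\lfloor n/2\rfloor$ observations, and suppose $\log p\le n$ and $0\le z\le n$. With probability at least $1-Ce^{-z}$,*

$$
\|\mathcal B_k(S-\Sigma)\|\le C_0\sqrt{(k^d+\log p+z)/n}\qquad\text{for all }k\le\min\{q,n^{1/d}\},
$$

*where $C_0$ depends only on $d$ and $\rho$.*

Let $k_*$ be the largest power of two not exceeding $b$. Compute the pilot $\tilde\Sigma=\mathcal B_{k_*}(S)$ from the first half of the sample. For $0\le z\le n$, it satisfies

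$$
\mathbb P\Big\{\|\tilde\Sigma-\Sigma\|>C\Big(\epsilon+\sqrt{(\log p+z)/n}\Big)\Big\}\le Ce^{-z}. \tag{9}
$$

Given a unit vector $u$ and an estimate $\hat\theta$ of $\Sigma u$, let $u^+$ be a leading unit eigenvector of

$$
(I-uu^{\mathsf T})\tilde\Sigma(I-uu^{\mathsf T})+\hat\theta u^{\mathsf T}+u\hat\theta^{\mathsf T}-\langle u,\hat\theta\rangle uu^{\mathsf T}. \tag{10}
$$

This is the symmetric secant update of Powell (1970). It modifies the pilot so that it maps $u$ to $\hat\theta$.

**Lemma 5.** *If $\|\tilde\Sigma-\Sigma\|\le\kappa\delta$ with $\kappa\le1/4$, then for every unit vector $u$,*

$$
\sin(u^+,v)\le6\kappa\sin(u,v)+4\|\hat\theta-\Sigma u\|/\delta.
$$

Put $I_n=\lfloor\log_2n\rfloor-2$. From the second half of the sample, form disjoint batches of sizes $2N_i$, where $N_i=\lfloor n2^{-i-2}\rfloor$ and $1\le i\le I_n$. Start with any fixed unit vector $u_{I_n+1}$. For $i=I_n,\dots,1$, compute $\hat\theta(u_{i+1})$ from $N_i$ observations of batch $i$, and set $u_i=u_{i+1}^+$. The same pilot is used in every round, and the other half of each batch is reserved for Section 3. The estimator is $\hat v=u_1$.

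**Theorem 4.** *For all $\alpha$ and $d$, if $n\delta^2\ge C\log p$, then*

$$
\sup_{\mathcal P(\alpha,\delta)}\mathbb E\sin^2(\hat v,v)\le C\Lambda^2\psi^2.
$$

*The same holds with any symmetric pilot satisfying (9) and any batchwise estimator $\hat\theta$ satisfying (8).*

*Proof.* Let $\kappa\le1/4$ be a small constant, chosen below. If $\epsilon/\delta\ge\kappa^2$, then $\psi\ge c$ by (4) and the claim is trivial. Assume $\epsilon/\delta<\kappa^2$.

Apply (9) with $z=c\kappa^2n\delta^2$. If $\kappa$ is small and $n\delta^2/\log p$ is large, then $\|\tilde\Sigma-\Sigma\|\le\kappa\delta$ outside an event of probability

$$
Ce^{-cn\delta^2}\le C/(n\delta^2)\le C\psi^2.
$$

Condition on such a pilot, and put $f_i=\{\mathbb E\sin^2(u_i,v)\}^{1/2}$. Batch $i$ is independent of $u_{i+1}$. Lemma 5, (8) and (6) therefore give

$$
f_i\le(6\kappa+C_12^{i/2}\epsilon/\delta)f_{i+1}+C2^{i/2}\Psi(v)/\delta,
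$$

where $C_1$ does not depend on $\kappa$.

Let $I=\lfloor\log_2(\delta/\epsilon)\rfloor\le I_n$. For $i\le I$ we have $2^{i/2}\epsilon/\delta\le\kappa$. Choose $\kappa$ so that $(6+C_1)\kappa\le2^{-1-\nu}$. Iterating from $f_{I+1}\le1$ gives

$$
f_1\le2^{-(1+\nu)I}+C\sum_{i\ge1}2^{-i/2}\Psi(v)/\delta\le C(\epsilon/\delta)^{1+\nu}+C\Psi(v)/\delta.
$$

Now apply (4) and Lemma 2. ∎

For fixed $\delta$, the factor $\Lambda$ is bounded and $\psi\le C(\delta)\epsilon^{1+\nu}$. Theorems 2 and 4 therefore prove all three parts of Theorem 1.

## 3 Adaptive Estimation

The estimator above does not use $\delta$. It uses $\alpha$ in the pilot and in (7), and we now make both choices from the data.

### 3.1 Data-Driven Bandwidths

For the pilot we use a comparison rule in the manner of Goldenshluger and Lepski (2011). Fix a constant $\lambda\ge C_0$. For dyadic $k,k'\le\min\{q,n^{1/d}\}$, define

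$$
\operatorname{pen}(k)=\lambda\sqrt{(k^d+\log p)/n},
$$

$$
\operatorname{crit}(k)=2\operatorname{pen}(k)+\max_{k'\ge k}\big(\|\mathcal B_k(S)-\mathcal B_{k'}(S)\|-2\operatorname{pen}(k')\big)_+.
$$

Take $\tilde\Sigma=\mathcal B_{\hat k}(S)$, where $\hat k$ minimizes $\operatorname{crit}$.

In each round, compute $\hat\theta^{\alpha'}(u)$ from the first half of the batch for every $\alpha'$ in the grid

$$
\{j/\log n:\ 1\le j\le\log^2n\}.
$$

Here $\alpha'$ replaces $\alpha$ in both $m_*$ and $k_m$. Compute $S'$ from the second half of the batch, and let $\hat\theta(u)$ be the candidate nearest to $S'u$.

The full procedure runs in time polynomial in $n$ and $p$. Its only tuning constant is $\lambda$, which can be chosen from $d$ and $\rho$ alone.

### 3.2 Adaptivity

**Theorem 5.** *The data-driven estimator satisfies the conclusion of Theorem 4 simultaneously for all $\alpha,M_0,M$ and $\delta$, with constants that may also depend on $\lambda$.*

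*Proof.* It suffices to verify (9) and (8). On the event of Lemma 4, the triangle inequality gives

$$
\operatorname{crit}(k_*)\le2\operatorname{pen}(k_*)+2Mk_*^{-\alpha}+2C_0\sqrt{z/n}.
$$

By definition, $\|\mathcal B_k(S)-\mathcal B_{k'}(S)\|\le\operatorname{crit}(k)+\operatorname{crit}(k')$ for all $k,k'$. Hence $\|\tilde\Sigma-\mathcal B_{k_*}(S)\|\le2\operatorname{crit}(k_*)$, which proves (9).

For $n\ge n_0$, the grid contains some $\alpha'\in[\alpha,\alpha+1/\log n]$. Its bandwidths and cutoff are within constant factors of those for $\alpha$, and its cutoff is at most $b^d$. Thus $\theta^\circ=\hat\theta^{\alpha'}(u)$ satisfies (8).

Put $\Delta=\hat\theta(u)-\theta^\circ$. The selection rule implies $\|\Delta\|^2\le2\langle S'u-\theta^\circ,\Delta\rangle$. Therefore

$$
\|\Delta\|\le2\|\theta^\circ-\Sigma u\|+2\max_g|\langle(S'-\Sigma)u,g\rangle|,
$$

where $g$ ranges over the unit directions from $\theta^\circ$ to the other candidates. There are at most $\log^2n$ such directions, and they are independent of $S'$. The maximum thus has second moment at most $C\log^2n/N$. By (6), this is at most $C(n/N)\Psi(u)^2$, because $n\epsilon^{2+2\nu}=n^{d/(2\alpha+2d)}$. This proves (8). ∎

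## 4 Discussions

The improvement over (2) requires a different estimator. No fixed choice of block size brings the eigenimage of the blockwise banding estimator to the rate of Theorem 1(c).

**Proposition 1.** *Fix $\delta\le\delta_0$ and suppose $\log p\le n$. For large $n$ and every nonrandom $k\le\min\{q,n^{1/d}\}$, the leading eigenvector of $T=\mathcal B_k(S)$, computed from the full sample, has maximal risk at least $c(\delta)\epsilon^2$ over $\mathcal P(\alpha,\delta)$.*

*Proof.* If $T\hat v=\hat\lambda\hat v$, then

$$
\|(I-vv^{\mathsf T})Tv\|\le\|(T-\hat\lambda I)v\|\le2\|T\|\sin(\hat v,v). \tag{11}
$$

By Lemma 4, $\|T\|\le C$ with probability tending to one. Take Gaussian data with $\Sigma=\lambda_*I+\delta vv^{\mathsf T}$, and let $s=(1,\dots,1)$.

If $k\ge b/3$, choose $v=e_s$. The other coordinates in the cube of $s$ contribute $\lambda_*S(s,s)\chi^2_{k^d-1}/n$ to the square of the left side of (11). With probability tending to one, this exceeds $c\epsilon^2$.

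If $k<b/3$, let $t=(2k+1,1,\dots,1)$ and $v=\sqrt{1-h^2}\,e_s+he_t$, where $h=ck^{-\alpha}\le1/2$ is small enough for (1). Then $T(s,t)=0$, so the left side of (11) is at least $h\sqrt{1-h^2}\,|S(s,s)-S(t,t)|$. With probability tending to one, this exceeds $c\delta\epsilon$. ∎

Three cases of Theorem 1 are not fully resolved:

- When $\Lambda\ne1$, the bounds differ by a power of $\log(1/\delta)$. We do not know the exact logarithmic factor.
- When $d\ge10$ and $2\le\alpha<(\sqrt2-1)d/2$, Theorems 4 and 5 hold, but we have shown their optimality only for fixed gaps.
- The threshold for $n\delta^2/\log p$ is located only up to a constant.

We have also treated only the first eigenimage on a hypercubic lattice. Later eigenimages require a further argument, since the proof of Theorem 3 uses the positivity of $\lambda_1I-\Sigma$.

## 5 Proofs

For $R\ge1$, let $\eta(R)$ equal $R^{-\alpha}$, $R^{-2}\log(eR)$ or $R^{-2}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. This function is decreasing, $\eta(\ell)\asymp\delta$, and $\eta(K\ell)/\delta\to0$ uniformly in $\delta$ as $K\to\infty$. Summing (1) over dyadic shells gives

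$$
\max_t\sum_s|\sigma(s,t)|\min\{1,D(s,t)^2/R^2\}\le C\eta(R). \tag{12}
$$

### 5.1 Proof of Theorem 3

#### 5.1.1 A ball carrying half the mass

Let $H_0=\lambda_1I-\Sigma$, so that $H_0\succeq\delta(I-vv^{\mathsf T})$. Regard $v^2$ as a probability distribution on the lattice. For every real function $f$, the eigenvalue equation gives the standard ground state identity, and hence

$$
\delta\operatorname{Var}_{v^2}(f)\le\langle fv,H_0fv\rangle=\tfrac12\sum_{s,t}\sigma(s,t)v(s)v(t)\{f(s)-f(t)\}^2.
$$

Let $t_0$ be a site that is a coordinatewise median of $v^2$. For a coordinate $i$ and either sign, take

$$
f(t)=\min\{1,(\pm(t_i-t_{0,i}))_+/R\}.
$$

The right side is at most $C\eta(R)$, by (12) and Schur's test. Since $f=0$ with probability at least $1/2$, its variance is at least half the probability that $f=1$. Summing over coordinates and signs, the mass at distance at least $dR$ from $t_0$ is at most $C\eta(R)/\delta$.

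Take $R_0=K\ell$ with $K$ a large constant, and let $B=\{t:D(t,t_0)<R_0\}$. Then $\|v_B\|^2\ge1/2$. If $\Pi$ is the coordinate projection onto $B$, then $\langle v,(I+\Pi)^{-1}v\rangle\le3/4$. By Cauchy–Schwarz, $vv^{\mathsf T}\preceq\frac34(I+\Pi)$. Consequently,

$$
H:=H_0+\delta\Pi\succeq\tfrac\delta4I,\qquad v=\delta H^{-1}v_B. \tag{13}
$$

#### 5.1.2 Exponentially weighted norms

We use the conjugation method of Combes and Thomas (1973). For $\zeta\in\mathbb R^d$, let $T^\zeta(s,t)=e^{\zeta\cdot(s-t)}T(s,t)$, and define

$$
|T|_{x,R}=\sup_{\|\zeta\|_\infty\le1/R}\|T^\zeta\|_{\ell_{r(x)}\to\ell_{r(x)}}.
$$

This norm is submultiplicative and nonincreasing in $R$. We claim that

$$
|T|_{x,2R}\le CR^{\alpha(x-y)}|T|_{y,R}\qquad(0\le y\le x\le d/(2\alpha),\ R\ge1). \tag{14}
$$

To prove this, partition the lattice into cubes of side $\lceil R\rceil$, indexed by $z\in\mathbb Z^d$, and fix $\|\zeta\|_\infty\le1/(2R)$. Compare the $(z,z')$ block of $T^\zeta$ with that of $T^{\zeta+\xi}$, where $\xi=\operatorname{sign}(z-z')/(2R)$. This bounds its norm on $\ell_{r(y)}$ by $Ce^{-\|z-z'\|_1/2}|T|_{y,R}$. For $u$ supported on one cube,

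$$
|u|_y\le|u|_x\le CR^{\alpha(x-y)}|u|_y.
$$

The norm of the block on $\ell_{r(x)}$ is therefore larger by a factor of at most $CR^{\alpha(x-y)}$. Young's convolution inequality on $\mathbb Z^d$ gives (14).

For $R\in\{R_0,2R_0,4R_0,\dots\}$, let $H_R$ retain the entries of $H$ with $D<R$. If $\|\zeta\|_\infty\le1/R$, the symmetric part of $H_R^\zeta$ has entries $H_R(s,t)\cosh(\zeta\cdot(s-t))$. These differ from $H(s,t)$ by at most $|\sigma(s,t)|\min\{1,D(s,t)^2/R^2\}$. By (12) and (13), the symmetric part is at least $(\delta/8)I$ when $K$ is large.

Writing $G_R=H_R^{-1}$ and $F_R=H_R-H_{2R}$, we obtain

$$
|G_R|_{0,R}\le8/\delta,\qquad |F_R|_{x,R}\le e^2MR^{-\alpha}, \tag{15}
$$

where the second bound is Schur's test.

Let $V=v_Be_{t_0}^{\mathsf T}$, so that $|V|_{0,R_0}\le e$. For $Y\in\{I,V\}$, the resolvent identity gives

$$
G_RY=G_{R_0}Y+\sum_{R_0\le R'<R}G_{R'}F_{R'}G_{2R'}Y, \tag{16}
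$$

where $R'$ runs over the same geometric sequence. For large $R$ we have $H_R=H$, and so $v=\delta G_RVe_{t_0}$.

#### 5.1.3 Doubling the exponent

We prove by induction on $j$ that, for $j<x<j+1$ with $x\le d/(2\alpha)$, for all $R$ and both choices of $Y$,

$$
|G_RY|_{x,4^{j+1}R}\le Ch^{-C}\delta^{-1}A(x),\qquad h=\operatorname{dist}(x,\mathbb Z). \tag{17}
$$

Only boundedly many induction steps are needed. By (14) and (15), the first term of (16) always contributes at most $C\ell^{\alpha x}/\delta\le CA(x)/\delta$.

For $j=0$, apply (14) with $y=0$. The summand in (16) contributes at most $C\delta^{-2}(R')^{\alpha(x-1)}$. These bounds sum to at most $Ch^{-1}\delta^{-2}\ell^{\alpha(x-1)}$. Since $\delta^{-1}\le\ell^\alpha$, this proves (17).

For $j\ge1$, take $y=x-1\pm h/2\in(j-1,j)$. The identity $\phi(y+1)=2\phi(y)$ gives $\delta^{-1}A(y)^2\le A(y+1)$. Applying the induction hypothesis to both $G_{R'}$ and $G_{2R'}Y$ yields

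$$
|G_{R'}F_{R'}G_{2R'}Y|_{y,\,2\cdot4^jR'}\le Ch^{-C}(R')^{-\alpha}\delta^{-1}A(y+1).
$$

The slope of $\phi$ on $(j,j+1)$ is $2^j$. Hence (14) gives

$$
|G_{R'}F_{R'}G_{2R'}Y|_{x,\,4^{j+1}R'}\le Ch^{-C}\delta^{-1}A(x)\big(\ell^{2^j}/R'\big)^{\pm\alpha h/2}.
$$

Choose the better sign for each $R'$. The last factors then sum to at most $C/h$, which proves (17). Taking $Y=V$ proves the first assertion of the theorem.

For the second assertion, (15) and (16) express $v$ as $\sum_Rw_R$, where the first term of (16) is included in $w_{R_0}$, and

$$
\|e^{\zeta\cdot(\cdot-t_0)}w_R\|\le C(\ell/R)^\alpha\qquad(\|\zeta\|_\infty\le1/(2R)).
$$

Treat the $2^d$ orthants around $t_0$ separately. The part of $w_R$ at distance at least $k$ then has norm at most $C(\ell/R)^\alpha e^{-k/(2R)}$. Summing over $R$ gives $C(\ell/k)^\alpha$. ∎

### 5.2 Proofs of Auxiliary Results

#### 5.2.1 Proof of Lemma 1

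*The case $i=0$.* We may round $R$ down to an integer, and $R=1$ is trivial. On the cycle $\mathbb Z/R\mathbb Z$, consider the quadratic form

$$
\sum_s\sum_{1\le j\le R/2}j^{-1-\alpha}\{f(s+j)-f(s)\}^2.
$$

It vanishes on constants. Its other eigenvalues, indexed by $1\le m\le R/2$, are

$$
4\sum_{j\le R/2}j^{-1-\alpha}\sin^2(\pi jm/R)\ge c(m/R)^2\sum_{j\le R/(2m)}j^{1-\alpha}\ge c\eta(R/m)\ge c\delta.
$$

Place the cycle on $\{1,\dots,R\}$ in the order $1,3,5,\dots,6,4,2$, which at most doubles distances. Let $H$ be the sum of $d$ copies of this operator, one acting on each coordinate of $U=W=\{1,\dots,R\}^d$. Then (i)–(iii) hold with $w=z$.

*The case $i\ge1$.* Now $\delta=\ell^{-\alpha}$. Put $L=\lfloor2^{-i}\log_2R\rfloor$, so that $\sqrt\ell/2\le2^L\le\ell$. We build a weighted tree in the lattice and assign an amplitude to each generation. The building block is the dyadic dilation tree, which also underlies an example without decay in Tessera (2010, Section 1.4).

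The tree $\mathcal T_0$ has generations $\{2^j,\dots,2^{j+1}-1\}^d$ for $0\le j\le L$. The parent of $t$ is $\lfloor t/2\rfloor$, taken coordinatewise. Edges into generation $j$ have weight $2^{-j\alpha}$ and length at most $d2^j$. Generation $j$ has amplitude $2^{-\alpha\min(j,L-j)/4}$.

Put

$$
P_g=2^{(L+1)2^g},\qquad \pi_g=\min\{1,(\ell/2^{L2^g})^\alpha\}.
$$

Suppose $\mathcal T_{g-1}\subset\{1,\dots,P_{g-1}-1\}^d$ has been built, and that its last generation has amplitude $a_{g-1}$. To form $\mathcal T_g$, attach to each leaf $t$ the translated copy $P_{g-1}t+\mathcal T_{g-1}$. Join $t$ to the root of that copy by a *bridge* of weight $\delta\pi_g$, and multiply the amplitudes in the copy by $a_{g-1}\pi_g$.

The copies and the original tree are disjoint, and lie in $\{1,\dots,P_g-1\}^d$. The new bridges have length at most $dP_g$ and weight at most $CP_g^{-\alpha}$. Also $a_0=1$ and $a_g=a_{g-1}^2\pi_g$.

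Let $U$ be the vertex set of $\mathcal T_i$, and $W$ its set of leaves. Then $P_i\le CR$ and $cR^d\le|W|=2^{dL2^i}\le R^d$. Since $2^{2L}\ge\ell/4$, truncation at one changes each $\pi_g$, $g\ge1$, by a bounded factor. Therefore

$$
a_i=\prod_{g=1}^i\pi_g^{2^{i-g}}\ge c\,\ell^{\alpha(2^i-1)}R^{-i\alpha}=cR^{-i\alpha}A(i). \tag{18}
$$

Let generation $j$ of $\mathcal T_i$ have $n_j$ vertices, amplitude $\chi_j$ and incoming edge weight $h_j$. Put $\bar w(t)=\chi_j/\sqrt{n_j}$ on that generation. Define $H(s,t)$ to be minus the edge weight for adjacent vertices, and zero for other distinct vertices. Choose the diagonal so that $H\bar w=0$.

Degrees are bounded, and each edge has weight at most $C\cdot\mathrm{length}^{-\alpha}$. This gives the tail bound in (i). An edge $\{s,t\}$ contributes its weight times $\bar w(s)/\bar w(t)$ to $H(t,t)$. That ratio is bounded on ordinary edges and equals $\pi_g^{\pm1}$ on bridges. So the diagonal is bounded, and (i) holds.

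The generations form $2^i$ runs of length $L+1$, separated by bridges. Each run begins and ends with the same amplitude, and these amplitudes do not increase from one run to the next. If a run starts with amplitude $\chi$, the squared amplitudes in it and in all later runs therefore sum to at most $C\chi^2$. In particular $1\le\|\bar w\|\le C$, and (18) proves (iii) for $w=\bar w/\|\bar w\|$.

It remains to prove (ii). Given $f$, let $E_j$ be the average of $\{f(s)-f(t)\}^2$ over the edges into generation $j$. The ground state identity gives

$$
\langle f\bar w,Hf\bar w\rangle=\sum_j\Gamma_jE_j,\qquad \Gamma_j=h_j\chi_{j-1}\chi_j\sqrt{n_j/n_{j-1}}\ge h_j\chi_{j-1}\chi_j.
$$

All vertices of a generation have the same number of children. Apply Cauchy–Schwarz along each path from the root $o$, and average within generations. This gives the Hardy inequality

$$
\|f\bar w-f(o)\bar w\|^2\le\langle f\bar w,Hf\bar w\rangle\sum_j\Gamma_j^{-1}\sum_{m\ge j}\chi_m^2. \tag{19}
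$$

Consider a run with initial amplitude $\chi$. Its ordinary edges contribute at most

$$
C\sum_{j=1}^L2^{j\alpha+(L-j)\alpha/2}\le C2^{L\alpha}\le C/\delta
$$

to the double sum in (19). The bridges entering the run have $\Gamma_j=\delta\pi_g(\chi/\pi_g)\chi=\delta\chi^2$, so they also contribute at most $C/\delta$. There are $2^i$ runs, and the left side of (19) is at least the squared distance from $f\bar w$ to $\mathbb R\bar w$. This proves (ii). ∎

#### 5.2.2 Proof of Lemma 2

The coordinate of $v$ of rank $m$ has absolute value at most $m^{-1/r}\|v\|_r$. Hence $\tau_m(v)\le m^{-\alpha x/d}|v|_x$, and Theorem 3 gives

$$
\tau_m(v)\le K_x\,m^{-\alpha x/d}A(x),\qquad K_x=C\operatorname{dist}(x,\mathbb Z)^{-C},
$$

for noninteger $x\le d/(2\alpha)$. The same bound holds with $K_x=C$ for $x=0$, trivially, and for $x=1$, by the spatial tail bound with $k\asymp m^{1/d}$.

Write $z_m=(m/b^d)^{\alpha/d}$, a geometric sequence in $(0,1]$. The term of $\Psi(v)$ indexed by $m$ is at most

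$$
K_x\,z_m^{\nu-x}\epsilon^{1+x}A(x). \tag{20}
$$

Since $\nu<d/(4\alpha)$, values of $x$ slightly above $\nu$ are allowed.

If the minimum in (3) is attained at $0$ or at $1<\nu$, use that value in (20) and sum the geometric series.

If it is attained at $\nu\notin\mathbb Z$, use $x=\nu\pm h$ for a small fixed $h$. Then (20) is at most

$$
C\delta\psi\,\big(\epsilon\ell^{\alpha2^{\lfloor\nu\rfloor}}/z_m\big)^{\pm h}.
$$

Taking the better sign for each $m$ gives a sum of at most $C\delta\psi$.

Otherwise the minimum is attained at an integer $j\le\nu$. Use $x=j+h$ with $h=c/\log(1/\delta)$. Then $A(x)\le CA(j)$, so (20) is at most $Ch^{-C}\delta\psi\,m^{-\alpha h/d}$. Summing over dyadic $m$ costs one more factor of $C/h$. ∎

#### 5.2.3 Proof of Lemma 3

For real $\theta,\xi$ and $t\ge0$,

$$
|\operatorname{soft}(\theta+\xi;t)-\theta|\le\min\{|\theta|,2t\}+(|\xi|-t)_+. \tag{21}
$$

For $|\xi|\le t$, the thresholded value lies between $0$ and $\theta$, and within $2t$ of $\theta$. The general case follows because soft thresholding is 1-Lipschitz.

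Define $\Sigma_j$ in the same way as $S_j$. Apply (21) with $\theta=(\Sigma_jw)(s)$, $\xi=((S_j-\Sigma_j)w)(s)$ and $t=j^2\varsigma_j(s)$. The variable $\xi$ is an average of $N$ independent centered products of subgaussian variables. Bernstein's inequality (Vershynin, 2018, Section 2.8) gives $\mathbb P\{|\xi|>y\varsigma_j(s)\}\le Ce^{-cy}$ for all $y\ge0$ and $N\ge1$. Hence

$$
\sum_s\mathbb E(|\xi|-t)_+^2\le Ce^{-cj^2}\sum_s\varsigma_j(s)^2\le Ce^{-cj^2}(2^jk)^d\|w\|^2/N.
$$

The first term in (21) vanishes for $j=0$. For $j\ge1$, the sum of its squares is at most

$$
\min\{\|\Sigma_jw\|^2,\ 2j^2N^{-1/2}\|w\|\|\Sigma_jw\|_1\}\le C\|w\|^2\min\{(2^jk)^{-2\alpha},\ j^2(2^jk)^{-\alpha}\sqrt{m/N}\},
$$

by (1) and Schur's test. The square roots of these bounds are summable in $j$, and Minkowski's inequality completes the proof. ∎

#### 5.2.4 Proof of Lemma 4

We follow Cai and Yuan. Each cube has at most $3^d$ neighbors, including itself. So $\|\mathcal B_k(T)\|$ is at most $3^d$ times the largest norm of a retained block.

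Each retained block lies in a principal submatrix on $m\le2k^d$ sites. Bernstein's inequality and the usual net argument (Vershynin, 2018, Section 4.6) bound the norm of that submatrix of $S-\Sigma$ by

$$
C\big\{\sqrt{(m+y)/n}+(m+y)/n\big\}
$$

with probability at least $1-2e^{-y}$. There are at most $3^dp^2$ retained blocks over all $k$. Take $y=2\log p+z$, note that $m+y\le5n$, and apply the union bound. ∎

#### 5.2.5 Proof of Lemma 5

Write $Q=I-uu^{\mathsf T}$ and $\xi=\hat\theta-\Sigma u$. The operator (10) equals $\Sigma+F+E$, where

$$
F=Q(\tilde\Sigma-\Sigma)Q,\qquad E=\xi u^{\mathsf T}+u\xi^{\mathsf T}-\langle u,\xi\rangle uu^{\mathsf T}.
$$

Put $s=\sin(u,v)$ and $s_+=\sin(u^+,v)$. Then $\|F\|\le\kappa\delta$, $\|Fv\|\le\kappa\delta s$ and $\|E\|_{\mathrm F}\le\sqrt2\|\xi\|$. Choose the sign of $u^+$ so that $\|u^+-v\|\le\sqrt2s_+$.

As in the curvature argument of Vu and Lei (2012), the eigengap and the maximality of $u^+$ give

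$$
\begin{aligned}
\delta s_+^2&\le\langle v,\Sigma v\rangle-\langle u^+,\Sigma u^+\rangle\\
&\le\operatorname{tr}\{(F+E)(u^+u^{+\mathsf T}-vv^{\mathsf T})\}\\
&\le2\kappa\delta s_+^2+2\sqrt2\,\kappa\delta ss_++2\|\xi\|s_+.
\end{aligned}
$$

Since $\kappa\le1/4$, rearranging proves the lemma. ∎
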